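# ONE PATH IS ENOUGH: THE COST OF DIAGNOSIS AND EVIDENCE REUSE WITH MANY LATENT FACTORS

Claude

*Autonomous unpublished manuscript*

## Abstract

An interface that reads a goal through many uncertain recording stages must decide which stages to check, and how carefully. Standard allocation programs answer this question for a fixed model as the error δ vanishes. At any fixed δ they can be wrong by an unbounded factor. We determine the optimal adaptive cost, with its leading constant, uniformly over all networks of noisy comparisons. It is the minimum over paths of the path's price times the sum of log(1/δ) and an entropy. The relative error does not depend on the network, the costs, or how weak the tests are. The same law gives the optimal cost of a session that reuses evidence across goal changes and pays for acquiring it. For arbitrary linear tests and known changes, we also prove that replanning saves at most a factor determined by the noise of a single test, at every confidence level.

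## 1 Introduction

Checking each of a thousand recording stages to 99% confidence says little about a command that passes through all of them. A controller can check them harder, bypass some with costlier tests, or compare redundant routes and investigate disagreements. It can also keep its results for the next command.

Anonymous (2027) studies these choices through a residual-information linear program. That work proves leading-order optimality for a fixed model and solves an example with one goal and one recording factor. Its theorem does not cover growing models or practical error levels, and it leaves the acquisition of retained evidence uncharged.

We prove three results in which the number of factors is unrestricted. The *episode law* gives the optimal cost on every comparison network, and shows that redundant routes yield no leading-order saving (Theorem 1). The *session law* charges acquisition and identifies what should be retained (Theorem 2). The *replanning bound* covers arbitrary linear tests (Theorem 3). At the noise level of that work's binary benchmark, any adaptive controller is matched by a schedule that ignores the answers and asks six times as many questions.

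## 2 Related Work

Fixed-model cost coefficients go back to Chernoff (1959), with unequal costs treated by Nitinawarat and Veeravalli (2013). The closest result uniform in model size is the $\Theta(n\log(n/\delta))$ bound for noisy parity (Feige et al., 1994). In our terms it concerns one path with equal costs and fixed noise. Gu et al. (2025) obtain sharp constants for threshold and counting problems with unit-cost coordinate queries. Our tests overlap, form cycles, and have arbitrary prices. Our lower bound borrows the truncated first-moment method under a tilted law from multiplicative chaos (Berestycki, 2017), and the energy integral from random covering (Kahane, 1985).

Information percolation bounds what a *fixed* set of comparisons reveals (Abbe and Boix-Adserà, 2018; Polyanskiy and Wu, 2018). Bhattacharyya bounds for linear codes also concern fixed designs (Hązła et al., 2021). For best-arm identification with real linear measurements, adaptivity can save a polynomial factor (Maiti et al., 2026). Theorem 3 rules out such growth in our discrete setting. Its proof combines a correlation inequality of Griffiths–Ginibre type (Ginibre, 1970) with a two-replica form of the Bhattacharyya bound. We prove both tools; the contribution is their consequence for adaptive policies.

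## 3 Model: Factors, Tests, and Error Contracts

The state $h\in\mathbb Z_k^n$ is uniform. A test $e$ from a finite library has a linear form $b_e$ and a cost $c_e>0$. Each use independently returns $b_e(h)$ with probability $p_e$ and each other symbol with probability $q_e$, where $0<q_e<p_e$. Call this channel $W_e$, and put

$$
\theta_e=\frac{q_e}{p_e}=e^{-J_e},\qquad d_e=(p_e-q_e)J_e,\qquad Z_e=2\sqrt{p_eq_e}+(k-2)q_e. \tag{1}
$$

Thus $d_e$ and $Z_e$ are the KL divergence and Bhattacharyya coefficient between two distinct inputs. The *price* of information is $w_e=c_e/d_e$.

A policy chooses tests adaptively, may randomize, stops almost surely, and returns an action. It uses test $e$ a total of $N_e$ times. Let $\mathrm{OPT}(\delta)$ be the infimum of expected cost subject to error probability at most $\delta$. Write $L=\log(1/\delta)$.

**Bayesian and statewise contracts agree.** A policy can draw a uniform $f$ and add $b_e(f)$ to each answer, thereby working on the uniform state $h+f$. For a linear action it then subtracts the action of $f$. This makes its error and expected cost the same at every state.

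**Comparison networks.** A comparison network is a connected loopless multigraph. Its vertices are the factors and a reference $o$ with $h_o=0$. An edge $e=(u,v)$ tests $h_v-h_u$. The required action is $h_g$, for a goal vertex $g$. Factors already known exactly are merged into $o$. The parity, calibration, and confirmation tests of Anonymous (2027) form a triangle.

## 4 What Does an Action Cost, and What Is Worth Keeping?

### 4.1 A uniform episode law

For a simple path $P$ from $o$ to $g$, let $w(P)=\sum_{e\in P}w_e$. Let $\mathsf H(P)$ be the entropy of the proportions $w_e/w(P)$. Define

$$
\Phi(\delta)=\min_P\,w(P)\bigl(L+\mathsf H(P)\bigr)
=\min_P\ \min_{\sum_{e\in P}\delta_e\le\delta}\ \sum_{e\in P}w_e\log\frac1{\delta_e}. \tag{2}
$$

The inner minimum is attained at $\delta_e=\delta w_e/w(P)$.

**Theorem 1 (Episode law).** *Fix $k$ and $B$. There are constants $C,L_0$ such that every comparison network with all $J_e\le B$ satisfies, for $L\ge L_0$,*

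$$
\Bigl(1-C\sqrt{\tfrac{\log L}{L}}\Bigr)\Phi(\delta)\ \le\ \mathrm{OPT}(\delta)\ \le\ \Bigl(1+\tfrac{C}{\sqrt L}\Bigr)\Phi(\delta). \tag{3}
$$

*For every $\delta\le1/4$, the ratio $\mathrm{OPT}(\delta)/\Phi(\delta)$ lies in $[1/C,C]$.*

The attaining policy runs a separate sequential test on each edge of one path. It needs neither a pilot nor a joint posterior over $k^n$ states. Bisection and shortest-path computations find a suitable path (Appendix A.3).

Under the uniform prior, the fixed-model program requires one unit of information across each cut separating $o$ from $g$. It therefore predicts $L\min_Pw(P)$. The missing entropy term can dominate the cost and change the best route.

### 4.2 A lower bound across scales

For $0<z\le1$, set

$$
\Lambda(z)=L+\log(1/z),\qquad \omega(z)=z/\Lambda(z),\qquad \omega(0)=0.
$$

A *potential* is a map $\phi$ from the vertices to $[0,1]$ with $\phi(o)=0$ and $\phi(g)=1$. For $e=(u,v)$, let $I_e=[\min\{\phi(u),\phi(v)\},\max\{\phi(u),\phi(v)\})$.

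**Proposition 1 (Potential bound).** *Under the assumptions of Theorem 1, for $L\ge L_0$, every potential and every policy with error at most $\delta$ satisfy*

$$
\sum_e\omega(|I_e|)\,d_e\,\mathbb EN_e\ \ge\ 1-C\sqrt{\log L/L}. \tag{4}
$$

Shifting all factors above one level of $\phi$ changes the action. The usual argument excludes such alternatives one at a time, which costs $L$ nats each. We consider their mixture. Two levels at distance $z$ share only tests spanning at least $z$. The mixture survives unless, at some scale $z$, those tests supply about $L+\log(1/z)$ nats. Appendix A.2 proves this for adaptive policies.

### 4.3 Reuse with acquisition charged

Consider $T$ commands. Before each one, the goal is redrawn uniformly at a known time, while all other factors persist. Every command must have error at most $\delta$. The policy starts without evidence and may keep everything it observes. Let $\mathrm{OPT}_T$ be its optimal expected total cost.

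Add a twin $g'$ of the goal to the network. For each edge $e$ joining $g$ to $v$, join $g'$ to $v$ by an edge $e'$ of price $Tw_e$. Let $\Phi_T$ be the value (2) for paths from $o$ to $g'$.

**Theorem 2 (Session law).** *Under the assumptions of Theorem 1, for $L\ge L_0$ and $T\ge2$,*

$$
\left|\frac{\mathrm{OPT}_T}{\Phi_T}-1\right|\le C\left(\sqrt{\frac{\log L}{L}}+\frac{\log T}{\sqrt T}\right). \tag{5}
$$

The attaining policy estimates one neighbor of the goal once, then compares each new goal with that neighbor. To leading order, one retained symbol is as useful as the entire posterior. Since (5) is uniform in costs, it holds even when acquisition dominates the session.

**The confirmation ceiling with many stages.** Let all tests have divergence $d$. Parity costs $1$ and goal confirmation costs $K$. The recording offset is a sum of $n$ stage offsets, each of which can be tested at cost $M/n$. The partial sums form a comparison network. With $M_n=M(1+\log n/L)$, the two laws give

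$$
\mathrm{OPT}\sim\frac Ld\min\{K,\,1+M_n\},\qquad
\frac{\mathrm{OPT}_T}{T}\sim\frac Ld\min\Bigl\{K,\ 1+\frac{\min\{M_n,K+1\}}{T}\Bigr\}. \tag{6}
$$

These hold uniformly in $n,M,K$ as $L$, and in the second formula also $T$, tends to infinity. For $n=1$, the first is the reset coefficient of Anonymous (2027). For $K=M+2$ and growing $n$, the fixed-model program selects a route that is worse than confirmation by an unbounded factor. The term $K+1$ represents calibration through the first goal, which stays useful after that goal is abandoned.

## 5 What Is Replanning Worth?

On binary comparison networks, a fixed design costs at most $(4+o(1))\mathrm{OPT}$ as $L\to\infty$, however weak the tests are. To see this, repeat each edge of the optimal path $\lceil\log\delta_e/\log Z_e\rceil$ times and take majorities. Each majority errs with probability at most $\delta_e$. With $\rho=p_e-q_e$,

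$$
d_e=2\sum_{j\ge1}\frac{\rho^{2j}}{2j-1}\le2\sum_{j\ge1}\frac{\rho^{2j}}{j}=4\log(1/Z_e),
$$

so Theorem 1 gives the claim.

A constant bound persists beyond networks. In an *additive session*, each command $j$ has any library of linear tests and any linear action $a_j$, possibly vector-valued. Before command $j\ge2$, coordinate $i$ is silently redrawn uniformly with known probability $\lambda_{ij}$, independently of everything else. Known changes are the case $\lambda_{ij}\in\{0,1\}$. A policy is *blind* if its queries, including their number, are independent of the states and the noise.

A renewal with probability $\lambda$ is a channel of the form (1) with $q=\lambda/k$. Write $\theta(\lambda)$ and $Z(\lambda)$ for its parameters. Define $\lambda^\sharp$ by $\theta(\lambda^\sharp)=Z(\lambda)$, that is,

$$
\lambda^\sharp=\frac{kZ(\lambda)}{1+(k-1)Z(\lambda)}\le3\sqrt{k\lambda}.
$$

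In particular, $0^\sharp=0$ and $1^\sharp=1$. Put $m_e=\lceil\log\theta_e/\log Z_e\rceil$ and $m=\max_em_e$.

**Theorem 3 (Replanning bound).** *For every policy in an additive session with renewal probabilities $\lambda_{ij}^\sharp$, there is a blind policy for probabilities $\lambda_{ij}$ with no larger error on any command and at most $m$ times the expected cost. For known changes, the two sessions are identical.*

The blind policy runs the adaptive controller on a simulated user and repeats each of its questions $m_e$ times on the real one. Binary noise $0.15$ gives $m=6$, for every library, horizon, cost schedule, and confidence level. Appendix B gives the proof.

**The square root is necessary.** Take $k=2$ and two recording factors, calibrated at negligible cost during the first command. For the second command the goal is fresh. The only tests are then its parity with each recording factor, at negligible cost, and confirmation, at cost one.

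At renewal probability $\lambda'$, confirm only when the two routes disagree. This achieves error at most $\lambda'^2$ at cost $O(\lambda'\log(1/\lambda'))$. At renewal probability $\lambda$, a blind policy has error at least $\lambda/2$ whenever it omits confirmation. If $\lambda'=o(\sqrt\lambda)$, matching the adaptive error therefore costs at least $1-o(1)$, and the cost ratio diverges.

## 6 Discussion and Limitations

The sharp laws assume known symmetric channels, comparison tests, and known change times. They do not give a formula for an arbitrary retained prior, and we have not optimized their constants. The session contract bounds each command's unconditional error; errors may be correlated through the shared calibration.

Theorem 3 is exact at every confidence level, but its decoder need not be efficient. Its factor $m$ also grows as tests become weak. Whether a noise-independent factor holds for all binary linear libraries remains open.

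## 7 Conclusion

On comparison networks, one path attains the optimal diagnostic cost once its entropy is charged, and one retained symbol captures the value of reuse. For general linear tests with fixed noise, replanning has bounded value under known changes. Silent changes can make its value unbounded.

## A Complete Proofs of the Cost Laws

Implied constants depend only on $k$ and $B$. Unless stated otherwise, $L$ is sufficiently large in terms of these.

### A.1 A moment bound

Let $\ell$ be the log likelihood ratio of one answer to $e$, comparing the true symbol with a fixed wrong symbol. It equals $J_e$ with probability $p_e$, equals $-J_e$ with probability $q_e$, and is otherwise zero. Hence $\mathbb E\ell=d_e$ and

$$
\mathbb E\ell^2=d_eJ_e\coth(J_e/2)\le(2+B)d_e.
$$

Put $\Gamma=(1+B/2)e^B$. Since $e^u\le1+u+u^2e^B/2$ for $|u|\le B$,

$$
\mathbb Ee^{\gamma\ell}\le\exp\{(\gamma+\Gamma\gamma^2)d_e\},\qquad|\gamma|\le1. \tag{7}
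$$

We also use optional stopping: a product of nonnegative factors, each with conditional mean at most one, has expectation at most one when the policy stops.

### A.2 Proof of Proposition 1

Set

$$
\eta=\sqrt{\frac{6\Gamma\log L}{L}},\qquad \xi=\frac{\eta^2}{32(1+\Gamma)},\qquad x_e=d_eN_e,
$$

and write $x(E)=\sum_{e\in E}x_e$. Suppose that the left side of (4) is less than $1-3\eta$. We derive a contradiction.

**Lightly tested levels.** For $\tau\in[0,1)$, define

$$
U(\tau)=\sum_{e:\,\tau\in I_e}\frac{x_e}{\Lambda(|I_e|)}.
$$

Let $U'(\tau)$ be the same sum restricted to edges for which $\tau$ is within $\xi|I_e|$ of an endpoint of $I_e$. Then $\mathbb E\int U<1-3\eta$ and $\mathbb E\int U'\le2\xi$. The set

$$
\mathcal G(Y)=\{\tau:U(\tau)\le1-2\eta,\ \ U'(\tau)\le8\xi/\eta\}
$$

depends only on the transcript $Y$. Draw $\tau$ uniformly and independently of the run. Markov's inequality gives

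$$
\Pr(\tau\in\mathcal G(Y))\ge1-\frac{1-3\eta}{1-2\eta}-\frac\eta4\ge\frac{3\eta}4. \tag{8}
$$

**Change of measure.** Define the state $\chi_\tau$ by $\chi_\tau(v)=\mathbf 1\{\phi(v)>\tau\}$. Its goal coordinate is $1$. Also $b_e(\chi_\tau)=\varepsilon_e\mathbf 1\{\tau\in I_e\}$, where the sign $\varepsilon_e$ does not depend on $\tau$.

Let $P_f$ be the law of the transcript, including the action $\hat a$, in state $f$. These laws have common support, and the policy's own choice probabilities cancel in their ratios. Define

$$
X(f,y)=\int_{\mathcal G(y)}\frac{P_{f+\chi_{\tau'}}(y)}{P_f(y)}\,d\tau'.
$$

Substitute $h=f+\chi_\tau$, which preserves the uniform prior. For any $X_0>0$,

$$
\begin{aligned}
&\Pr\bigl(\tau\in\mathcal G(Y),\ \hat a=h_g,\ X(h-\chi_\tau,Y)\le X_0\bigr)\\
&\quad=k^{-n}\sum_{f,y}P_f(y)\,X(f,y)\,\mathbf 1\{\hat a=f_g+1,\ X(f,y)\le X_0\}\ \le\ X_0\delta.
\end{aligned} \tag{9}
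$$

It remains to show that $X(h-\chi_\tau,Y)$ is often much smaller than $1/\delta$.

**Evidence on a geometric grid.** Condition on $h$ and $\tau$. To each answer $y$ on an edge with $\tau\in I_e$, attach the score

$$
\log\frac{W_e(y\mid b_e(h))}{W_e(y\mid b_e(h)-\varepsilon_e)}.
$$

For a set $E$ of such edges, let $\ell(E)$ be the total score.

Put $\zeta_j=(1+\xi)^{-j}$ for $j\ge0$. Let $E_j^\pm$ consist of the edges whose intervals contain both $\tau$ and $\tau\pm\zeta_j$. These sets do not depend on the transcript. Applying (7) with $\gamma=\eta/\Gamma$ gives

$$
\Pr\Bigl(\ell(E_j^\pm)>(1+\eta)x(E_j^\pm)+\tfrac\eta2\Lambda(\zeta_j)\Bigr)\le e^{-\eta^2\Lambda(\zeta_j)/(2\Gamma)}.
$$

The sum over $j$ and both signs is $O(L^{-3}/(\xi\eta^2))=O(L^{-3}\eta^{-4})$, which is at most $\eta/4$. Let $\mathcal E$ be the event that none of these deviations occurs.

Each edge in $E_j^\pm$ has $|I_e|\ge\zeta_j$, so $x(E_j^\pm)\le U(\tau)\Lambda(\zeta_j)$. Thus, on $\mathcal E\cap\{\tau\in\mathcal G(Y)\}$,

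$$
\ell(E_j^\pm)\le(1-\eta/2)\Lambda(\zeta_j)\quad\text{for all }j\text{ and both signs}. \tag{10}
$$

**Levels between grid points.** Fix $\tau'\ne\tau$ and let $z=|\tau'-\tau|$. Choose $j$ with $\zeta_{j+1}<z\le\zeta_j$, and take the sign of $\tau'-\tau$. The edges whose intervals contain both levels consist of $E_j^\pm$ and a remainder $F$.

Each $e\in F$ has $|I_e|\ge z$. Its interval contains $\tau'$ but not $\tau\pm\zeta_j$, so it has an endpoint within $\zeta_j-z\le\xi|I_e|$ of $\tau'$. If $\tau'\in\mathcal G(Y)$, it follows that

$$
(1+\Gamma)x(F)\le(1+\Gamma)U'(\tau')\Lambda(z)\le\tfrac\eta4\Lambda(z). \tag{11}
$$

Define $R_{\tau'}$ by

$$
\frac{P_{h-\chi_\tau+\chi_{\tau'}}(Y)}{P_{h-\chi_\tau}(Y)}
=\exp\{\ell(E_j^\pm)+(1+\Gamma)x(F)\}\,R_{\tau'}.
$$

Each query contributes one factor to $R_{\tau'}$:

- A query in $F$ with score $\ell$ contributes $e^{\ell-(1+\Gamma)d_e}$, which has mean at most one by (7).
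- A query whose interval contains $\tau'$ but not $\tau$ contributes $W_e(y\mid b_e(h)+\varepsilon_e)/W_e(y\mid b_e(h))$, which has mean one.
- Every other query contributes one.

Hence $\mathbb E[R_{\tau'}\mid h,\tau]\le1$.

**Conclusion.** On $\mathcal E\cap\{\tau\in\mathcal G(Y)\}$, equations (10) and (11) and the inequality $\Lambda(\zeta_j)\le\Lambda(z)$ give

$$
X(h-\chi_\tau,Y)\le\bar X:=\int_0^1e^{(1-\eta/4)\Lambda(|\tau'-\tau|)}R_{\tau'}\,d\tau'.
$$

By Tonelli's theorem,

$$
\mathbb E\bar X\le2\delta^{\eta/4-1}\int_0^1z^{\eta/4-1}\,dz=\frac8\eta\,\delta^{\eta/4-1}.
$$

Take $X_0=32\eta^{-2}\delta^{\eta/4-1}$, so that $\Pr(\bar X>X_0)\le\eta/4$. Start from (8) and remove this event, the complement of $\mathcal E$, and the event of an incorrect action. Then (9) yields

$$
\eta/4-\delta\le32\eta^{-2}e^{-\eta L/4}.
$$

The left side is at least $\eta/8$, while the right side decays faster than every power of $L$. This is the required contradiction. □

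### A.3 Proof of Theorem 1: the lower bound

For $D>0$, let $z_e$ be the largest $z\in(0,1]$ with $D\omega(z)\le w_e$. Treat $z_e$ as the length of $e$. There are two cases.

Suppose some path from $o$ to $g$ has length below one. Its edges have $z_e<1$, and so $w_e\Lambda(z_e)=Dz_e$. The budgets $\delta_e=\delta z_e$ are feasible in (2) and have value $D\sum z_e<D$. Hence $\Phi<D$.

Otherwise, $\phi(v)=\min\{1,\operatorname{dist}(o,v)\}$ is a potential with $|I_e|\le z_e$. Since $\omega$ is increasing, $D\omega(|I_e|)d_e\le c_e$. Proposition 1 then gives

$$
\mathrm{OPT}\ge\bigl(1-C\sqrt{\log L/L}\bigr)D.
$$

At $D=\Phi$ only the second case is possible, which proves the lower bound. Moreover, one shortest-path computation at any $D$ returns either a path of value below $D$ or this lower bound. Bisection therefore finds a path that is optimal to the accuracy of (3). □

### A.4 Proof of Theorem 1: achievability and moderate confidence

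Take a path and budgets attaining (2). Put $A_e=\log(k/\delta_e)$. Query each path edge until one symbol's likelihood is at least $e^{A_e}$ times that of every other symbol. Return the signed sum of the selected symbols.

The likelihood ratio of a wrong symbol to the true one is a mean-one martingale. It reaches $e^{A_e}$ with probability at most $e^{-A_e}$. Edge $e$ is therefore misread with probability at most $\delta_e$, and the total error is at most $\delta$.

If the test has not stopped after $t$ answers, the log likelihood ratio of the true symbol to some wrong symbol is below $A_e$. Applying (7) at $-\gamma$, with $\gamma=L^{-1/2}$, gives

$$
\Pr(N_e>t)\le k\exp\{\gamma A_e-\gamma(1-\Gamma\gamma)d_et\}.
$$

Truncate this bound at one and sum over $t$. Using $d_e\le B$ and $\log(1/\delta_e)\ge L$,

$$
d_e\mathbb EN_e\le d_e+\frac{A_e+(1+\log k)/\gamma}{1-\Gamma\gamma}
=\bigl(1+O(L^{-1/2})\bigr)\log\frac1{\delta_e}. \tag{12}
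$$

Multiplying by $w_e$ and summing completes (3).

Finally, fix $\delta_0$ small enough that the relative errors in (3) are at most $1/2$ for $\delta\le\delta_0$. Let $\delta_0\le\delta\le1/4$. Repeat a policy with error $\delta$ a bounded number of times, using a fresh shift as in Section 3 each time, and take a plurality vote. This achieves error $\delta_0$. So $\mathrm{OPT}(\delta)$ and $\mathrm{OPT}(\delta_0)$ are within a constant factor. By (2), the same is true of $\Phi(\delta)$ and $\Phi(\delta_0)$. □

### A.5 Proof of Theorem 2

**Upper bound.** An optimal path to $g'$ consists of a path in the original network from $o$ to a neighbor $v$ of $g$, followed by a twin edge $e'$. Estimate $h_v$ along the first part during the first command. Then test $e$ afresh for each command, with the budget assigned to $e'$. Every command has error at most $\delta$. By (12), the total cost is at most $(1+O(L^{-1/2}))\Phi_T$.

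**Lower bound.** We may assume $T\ge9$, since otherwise the bound is vacuous for large $C$. Give the enlarged network the lengths of Appendix A.3 with $D=\Phi_T$. Every path from $o$ to $g'$ has length at least one.

Call an edge at $g$ *short* if $z_e\le T^{-1/2}$, and reset the lengths of short edges to zero. A simple path uses at most two edges at $g$. The new distance from $o$ to $g'$ is thus at least $s=1-2T^{-1/2}$. Using the new lengths, define

$$
\phi(v)=\min\{1,\operatorname{dist}(o,v)/s\}.
$$

We have $d\log\omega/d\log z=1+1/\Lambda(z)\le2$. Every edge of the enlarged network therefore satisfies

$$
\omega(|I_e|)\le s^{-2}w_e/\Phi_T. \tag{13}
$$

View the session as one network with independent goal copies $g_1,\dots,g_T$. For command $j$, give $g_j$ potential $1$, give the other copies potential $\phi(g)$, and keep $\phi$ elsewhere. Apply Proposition 1 to the policy stopped at its $j$th action. Enlarge the counts to those of the full session, and average over $j$.

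For an edge not at a goal, the resulting coefficient of $d_e\mathbb EN_e$ is bounded by (13). For each copy of an edge $e$ at $g$, the coefficient is at most

$$
\omega(|I_e|)+T^{-1}\omega(|I_{e'}|).
$$

If $e$ is short, the first term vanishes. The second is at most $s^{-2}w_e/\Phi_T$, by (13) and $w_{e'}=Tw_e$.

If $e$ is not short, then $w_e/\Phi_T\ge\omega(T^{-1/2})$. The first term is bounded by (13), and the second is at most

$$
\frac1{TL}\le\frac{1+\log T}{\sqrt T}\cdot\frac{w_e}{\Phi_T}.
$$

Thus every coefficient is at most $(1+O(\log T/\sqrt T))\,w_e/\Phi_T$. Since $w_ed_e=c_e$, the averaged form of (4) gives the lower bound. □

## B Complete Proof of the Replanning Bound

Let $h$ be uniform on a finite abelian group $H$. Fix a finite list of tests of the form (1), with homomorphisms $b_i:H\to\mathbb Z_k$. Let $a$ be a homomorphism on $H$. For weights $t_i\in(0,1)$, define a probability law on $H$ by

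$$
\mu_t(\Delta)\ \propto\prod_{i:\,b_i(\Delta)\ne0}t_i.
$$

### B.1 No answers are more convincing than consistent answers

**Lemma 1.** *For all answers $y$ and every action $\alpha$, we have $\Pr(a(h)=\alpha\mid y)\le\mu_\theta(a=0)$.*

*Proof.* The FKG inequality (Fortuin et al., 1971) states the following. Suppose a positive probability law $\psi$ on the subsets of a finite set satisfies $\psi(S)\psi(S')\le\psi(S\cap S')\psi(S\cup S')$. Then an increasing function and a decreasing function have nonpositive covariance.

Let $H_S=\bigcap_{i\in S}\ker b_i$, and take

$$
\psi(S)\propto|H_S|\prod_{i\in S}(1-\theta_i)\prod_{i\notin S}\theta_i.
$$

The condition holds because

$$
|H_S||H_{S'}|=|H_S+H_{S'}|\,|H_S\cap H_{S'}|\le|H_{S\cap S'}|\,|H_{S\cup S'}|.
$$

The posterior is proportional to $\prod_i\bigl(\theta_i+(1-\theta_i)\mathbf 1\{b_i(h)=y_i\}\bigr)$. Let $\mathcal C$ be the decreasing event that the equations $b_i(h)=y_i$, $i\in S$, have a solution. Expanding the product shows how to sample the posterior: draw $S$ from $\psi(\cdot\mid\mathcal C)$, then draw a uniform solution.

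The solutions form a coset of $H_S$. On that coset, any action has probability at most $1/|a(H_S)|$, which increases with $S$. Therefore

$$
\Pr(a(h)=\alpha\mid y)\le\mathbb E_\psi\bigl[|a(H_S)|^{-1}\mid\mathcal C\bigr]\le\mathbb E_\psi|a(H_S)|^{-1}=\mu_\theta(a=0).
$$

The last equality is the same expansion at $y=0$. □

### B.2 Decoding a fixed list

**Lemma 2.** *There is a randomized estimator $\hat h$, computed from the answers, such that $\hat h-h$ has law $\mu_Z$.*

*Proof.* Consider the auxiliary law

$$
Q(h,h',y)\propto\prod_i\sqrt{W_i(y_i\mid b_i(h))\,W_i(y_i\mid b_i(h'))}.
$$

Summing over $y$ shows that $h$ is uniform and that $\Delta=h'-h$ is independent of it, with law $\mu_Z$. Given $y$, the states $h$ and $h'$ are independent.

Given $(h,\Delta)$, the noises $y_i-b_i(h)$ are independent, with laws

$$
\nu_i(u)\propto\sqrt{W_i(u\mid0)\,W_i(u\mid b_i(\Delta))}.
$$

The normalizing constant is $1$ or $Z_i\le1$, so $\nu_i\ge q_i$ pointwise. Hence $(\nu_i-q_i)/(p_i-q_i)$ is a probability law. Its convolution with $W_i(\cdot\mid0)$ is $\nu_i$.

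The decoder draws $\Delta\sim\mu_Z$ and adds independent noise with this law to each real answer. The true state and the modified answers $y$ then have law $Q(h,y)$. It draws $\hat h$ afresh from $Q(h'\mid y)$. By conditional independence, $(h,\hat h)$ has law $Q(h,h')$. □

### B.3 Proof of Theorem 3

Run the given policy in an independent simulated session with renewal probabilities $\lambda^\sharp_{ij}$. Whenever it asks $e$, ask $e$ in the real session $m_e$ times. This schedule is blind and satisfies the cost bound.

Fix a command $j$ and condition on the simulated transcript through that command. Let $H$ be the group of state trajectories up to $j$ whose increments vanish wherever the renewal probability is zero. Form a list consisting of:

- the simulated queries, with weights $\theta_e$;
- the coordinate increments whose renewal probability $\lambda$ lies in $(0,1)$, with weights $\theta(\lambda^\sharp)$.

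Let $\mu$ be the associated law on $H$.

**The simulated error.** The simulated trajectory prior is the posterior obtained from the uniform law on $H$ when every listed increment is tested and answers zero. Adaptive query choices contribute no state-dependent likelihood factor. By Lemma 1, the simulated policy's conditional error is at least $\mu(a_j\ne0)$.

**The real error.** By the choice of $m_e$, we have $Z_e\le\theta_e^{1/m_e}<1$. Replace each real answer by a uniform symbol with a suitable probability. By continuity, its Bhattacharyya coefficient can be made exactly $\theta_e^{1/m_e}$.

Let $h$ be the real trajectory and draw $f$ uniformly from $H$. Add $b_e(f)$ to each real answer. For each listed increment $b$, use $b(f)$ as an additional answer.

These are independent noisy readings of the uniform state $h+f$. Indeed, $h+f$ is independent of $h$ and of the test noise. The increment readings have noises $-b(h)$, which are independent and symmetric, with coefficient $Z(\lambda)=\theta(\lambda^\sharp)$.

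The $m_e$ repetitions of a query have combined weight $\theta_e$, so the law in Lemma 2 is exactly $\mu$. Estimate $h+f$ by that lemma, subtract $f$, and apply $a_j$. The conditional error is $\mu(a_j\ne0)$, which is at most the simulated conditional error. Averaging over simulated transcripts proves the theorem. □
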